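# A Short Proof of Asymptotic AUC Optimality for Surrogate-Loss Stacking

Claude

*Autonomous unpublished manuscript*

## Abstract

The ELAM method combines binary classifiers by minimizing a cross-validated pairwise logistic loss. Its main guarantee is that the AUC risk of the selected combination, divided by that of the best combination, converges to one in probability. We give a short, self-contained proof of this theorem. The only uniform estimate we need comes from one pointwise inequality, applied to each summand of the empirical loss in turn. We use no concentration inequality, stochastic equicontinuity, covering argument, ghost sample or contraction theorem. The number of models may diverge, and the optimal risk may vanish, at the original rates. Three of the nine original assumptions are not used.

## 1 Introduction

The area under the ROC curve (AUC) is the probability that a score ranks a positive instance above a negative one. Its empirical version is discontinuous in the score, so one usually optimizes a convex surrogate instead. The paper *Ensemble Learning for AUC Maximization via Surrogate Loss*, called **the source** below, chooses stacking weights in this way and names the method ELAM. Its main result, Theorem 2, says that these weights are asymptotically optimal for the AUC risk.

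The source first proves optimality for the surrogate risk, in ratio form. That step combines a lemma on approximate minimizers, Hoeffding's inequality for two-sample U-statistics, and Newey's uniform convergence theorem. It also needs an equicontinuity assumption and a uniform integrability assumption. The ratio statement is then converted into an additive one, which is all that the AUC argument uses.

In this paper we prove the additive statement directly. Our contributions are as follows:

- We prove the main theorem without using the source's Assumptions 4–6. Appendices A.1–A.3 contain the whole proof and rely only on elementary probability and the mean value theorem.
- We obtain the required uniform estimate from a single inequality, which does the work of both symmetrization and contraction in the standard argument.
- We recover the source's surrogate-risk theorem under its stated Assumptions 1–5. The original proof also uses Assumption 6.

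The printed hypotheses of the main theorem need some repair, because they cannot all hold when read literally. We state them in the form that the source's own proof uses and identify each difference in Section 4. Appendix A.5 shows that the repaired hypotheses can be satisfied, and that one normalizing constant must be corrected for the theorem to be true.

## 2 Preliminaries

### 2.1 Base Models and Risks

Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d., with $y_i\in\{0,1\}$ and $p=\Pr(y_i=1)\in(0,1)$. Write $N_+$ and $N_-$ for the class counts, and set $v=\min(N_+,N_-)$.

There are $M$ base models $P_m(x,\theta)\in[0,1]$. Both the models and their number may depend on $n$. Model $m$ has a full-sample estimate $\hat\theta_m$ and a nonrandom limit value $\theta_m^*$. Put

$$\hat P(x)=\big(P_m(x,\hat\theta_m)\big)_{m\le M},\qquad P^*(x)=\big(P_m(x,\theta^*_m)\big)_{m\le M}.$$

The weights range over $\mathcal W=[0,C]^M$, where $C>0$ is a constant. The surrogate loss is $\phi(t)=\ln(1+e^{-t})$, which is nonnegative and 1-Lipschitz. For independent new instances $x^+$ and $x^-$ from the two classes, the AUC risk and the surrogate risk are

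$$R(w)=\Pr\big\{w^\top(\hat P(x^+)-\hat P(x^-))<0\big\},\qquad R_\phi(w)=\mathbb E\,\phi\big(w^\top(\hat P(x^+)-\hat P(x^-))\big).$$

As in the source, these also average over the training sample, so they are nonrandom functions of $w$. Replacing $\hat P$ by $P^*$ defines $R^*$ and $R_\phi^*$. Finally, let

$$\xi_n=\min_{\mathcal W}R_\phi^*,\qquad \xi_n^*=\inf_{\mathcal W}R^*,\qquad \delta_n=CM^{3/2}n^{-1/2}.$$

The origin needs a convention. The source excludes tied scores, but at $w=0$ all scores tie, and the formula above would force $\xi_n^*=0$. We set $R(0)=R^*(0)=1/2$. The proof works for any common value in $[0,1]$. In particular, it allows the value $\inf_{w\ne0}R^*(w)$, which amounts to deleting the origin from the hypotheses.

### 2.2 Related Works

**Optimality of model averaging.** Ratio optimality of estimated weights was established by Hansen (2007) for Mallows averaging and by Zhang & Liu (2023) for $K$-fold cross-validation. Yu et al. (2024) treat general losses through stochastic equicontinuity (Newey, 1991), and the source follows that route. Wan et al. (2025) instead use symmetrization and Rademacher complexity, for simplex weights and losses involving one observation at a time. Theirs is the closest model-averaging argument to ours.

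**Pairwise losses and AUC.** LeDell et al. (2016) study stacking by direct AUC maximization. Gao & Zhou (2015) compare surrogate and AUC excess risks over all measurable scores. Clémençon et al. (2008) analyze empirical ranking risks by writing a U-statistic as an average of sums of independent terms. We use the same device, which is due to Hoeffding (1963).

**Uniform deviation bounds.** The bound in our Lemma 1 is known. Its usual proof first symmetrizes with an independent copy of the sample (Giné & Zinn, 1984) and then applies the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). From the proofs of contraction, especially Meir & Zhang (2003, Lemma 5), we borrow the idea of treating one summand at a time by a two-point comparison. We add a choice of comparison point that makes a separate symmetrization step unnecessary. We have not seen this shortcut elsewhere.

## 3 The Cross-Validated Stacking Weights

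Split the sample into $K$ equal folds, where $2\le K\le n$. Let $\hat\theta_m^{[-k]}$ be the estimate computed without fold $k$. For an observation $i$ in fold $k$, set $\tilde P_i=\big(P_m(x_i,\hat\theta_m^{[-k]})\big)_{m\le M}$. ELAM selects

$$\hat w\in\arg\min_{w\in\mathcal W}CV(w),\qquad CV(w)=\frac1{N_+N_-}\sum_{i:\,y_i=1}\ \sum_{j:\,y_j=0}\phi\big(w^\top(\tilde P_i-\tilde P_j)\big).$$

Any measurable choice of minimizer is allowed. The event $v=0$ has probability tending to zero, and we may define $\hat w$ arbitrarily there. We write $CV^*$ for the same criterion with each $\tilde P_i$ replaced by $P^*(x_i)$.

## 4 Theoretical Analysis

All limits are taken as $n\to\infty$. The assumptions keep their numbers from the source.

### 4.1 Excess Surrogate Risk

**Assumption 1.** *The largest estimation error satisfies*

$$e_n:=\max_{m,k}\max\big\{\|\hat\theta_m-\theta_m^*\|,\ \|\hat\theta_m^{[-k]}-\theta_m^*\|\big\}=O_p\big(\sqrt{M/n}\big).$$

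**Assumption 2.** *Each $P_m$ is differentiable in $\theta$. For some constant $\varrho>0$, the functions $G_m(x)=\sup_{\|\theta-\theta_m^*\|<\varrho}\|\nabla_\theta P_m(x,\theta)\|$ satisfy $\max_m\mathbb E\,G_m(x_1)^2=O(1)$.*

**Assumption 3.** *$n/v=O_p(1)$.*

**Remark:** The source writes the rate in Assumption 1 for every model and fold, without displaying a maximum. For fixed $M$ and $K$ the two forms agree. When these grow, the source uses the rate uniformly, in its Eq. A.4 and in the estimate following its Eq. A.6.

**Theorem 1.** *If Assumptions 1–3 hold and $\delta_n\to0$, then*

$$R_\phi^*(\hat w)-\xi_n=O_p(\delta_n).$$

This is all that the main theorem needs from the surrogate. The next two assumptions serve only to recover the source's Theorem 1.

**Assumption 4.** *$\delta_n/\xi_n\to0$.*

**Assumption 5.** *The sequence $V_n/\xi_n$ is uniformly integrable, where*

$$V_n=\sup_{w\in\mathcal W}\Big[\phi\big(w^\top(\hat P(x^+)-\hat P(x^-))\big)-\phi\big(w^\top(P^*(x^+)-P^*(x^-))\big)\Big].$$

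**Corollary 1.** *Under Assumptions 1–5, $R_\phi(\hat w)/\inf_{\mathcal W}R_\phi\xrightarrow{p}1$.*

**Remark:** The source's Assumption 6 requires $CV^*/R_\phi^*$ to have an $O_p(1)$ Lipschitz constant in the $\ell_1$ norm. We never use it. Its role in the source is to turn pointwise convergence into uniform convergence, an implication that can fail when $M$ grows. For example, let $U$ be a uniformly chosen vertex of $[0,1]^M$. The function $(1/2-\|w-U\|_1)_+$ is 1-Lipschitz, and at any given $w$ it is nonzero with probability at most $2^{-M}$. Yet its maximum is always $1/2$. Lemma 1 avoids this problem because it holds in every dimension.

### 4.2 Optimality for the AUC Risk

For independent new observations $(y,x)$ and $(y',x')$, define $a(w)$ and $\Delta(w)$ by

$$a(w)=(y-y')\,w^\top\big(P^*(x)-P^*(x')\big),\qquad a(w)+\Delta(w)=(y-y')\,w^\top\big(\hat P(x)-\hat P(x')\big).$$

The source writes $\Delta(w)$ in mean-value form. Let $\mathcal S=\{w\in\mathcal W:\max_m w_m=C\}$, and put

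$$H(w)=\Pr\{a(w)+\Delta(w)<0\mid\Delta(w)\}-\Pr\{a(w)<0\mid\Delta(w)\}.$$

**Assumption 7.**

*(i) For $w\in\mathcal S$, on the event $\Delta(w)\ne0$, the conditional law of $a(w)$ given $\Delta(w)$ has a density bounded by a constant $B$ that does not depend on $n$ or $w$.*

*(ii) The sequence $\sup_{w\in\mathcal S}|H(w)|/\xi_n^*$ is uniformly integrable.*

**Remark:** Part (i) is weaker than the printed condition, which has no restriction on $w$ or $\Delta(w)$. The unrestricted condition cannot hold, because $a(w)$ shrinks to zero with $w$, and $a(w)=\Delta(w)=0$ whenever $y=y'$.

Part (ii) is the condition that the source applies in its Eqs. A.11–A.12, with the supremum restricted to $\mathcal S$. Its printed statement omits the absolute value and has $\xi_n$ in place of $\xi_n^*$. Appendix A.5 shows that normalizing by $\xi_n$ is insufficient. The distinction disappears when $\xi_n^*$ is bounded away from zero, since $|H|\le1$ then makes (ii) automatic.

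**Assumption 8.** *For all $w\in\mathcal W$,*

$$R^*(w)-\xi_n^*\le2\sqrt{R_\phi^*(w)-\xi_n}.$$

*Moreover, $R_\phi^*(\hat w)-\xi_n=o_p(1)$ implies $\sqrt{R_\phi^*(\hat w)-\xi_n}=o_p(\xi_n^*)$.*

**Assumption 9.** *$\delta_n/\xi_n^*\to0$.*

**Remark:** These two assumptions are unchanged. Assumption 8 is strong, as it postulates the comparison between the two risks within the stacking class. We use it exactly as the source does.

**Theorem 2 (the source's main theorem).** *Under Assumptions 1–3 and 7–9,*

$$\frac{R(\hat w)}{\inf_{w\in\mathcal W}R(w)}\xrightarrow{p}1.$$

**Remark:** The growth condition on $M$ is the original one, and $\xi_n^*$ may tend to zero. The simplification lies in Theorem 1, which replaces the source's two lemmas, its use of Newey's theorem, and its passage from $R_\phi^*$ to $R_\phi$ and back. The final comparison of $R$ with $R^*$ is the source's argument, which we give in full in a shorter form.

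## 5 Conclusion

The AUC optimality of ELAM follows from one mean value estimate and a one-sided bound on an expected maximum. Apart from Assumption 8, the proof uses only the Lipschitz property of the logistic loss. It therefore applies to any Lipschitz surrogate for which that assumption holds. We have not addressed the source's separate result on convergence of the weights, or the question of which model families satisfy Assumption 8.

## A Appendix

### A.1 Lemma

**Lemma 1.** *Let $z_1,\dots,z_v$ be i.i.d. vectors in $[-1,1]^M$. Put $L(w)=\mathbb E\,\phi(w^\top z_1)$ and $g(w,z)=L(w)-\phi(w^\top z)$. Then*

$$\mathbb E\max_{w\in\mathcal W}\sum_{i=1}^v g(w,z_i)\le CM\sqrt v.$$

*Proof.* Let $\varepsilon,\varepsilon_1,\dots,\varepsilon_v$ be fair signs, independent of each other and of the $z_i$. Fix a continuous function $A$ on $\mathcal W$, and let $u$ maximize $L+A/2$, so that $L(w)-L(u)\le\frac12\big(A(u)-A(w)\big)$. Since $\phi$ is 1-Lipschitz, for all $w$ and $z$ we have

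$$A(w)+g(w,z)-g(u,z)\ \le\ \frac{A(w)+A(u)}2+\big|(w-u)^\top z\big|\ \le\ \mathbb E_\varepsilon\max_{t\in\mathcal W}\big\{A(t)+2\varepsilon\,t^\top z\big\}.\tag{A.1}$$

For the second inequality, choose $t=w$ for one value of $\varepsilon$ with $\varepsilon(w-u)^\top z\ge0$, and $t=u$ for the other.

The point $u$ does not depend on $z$, so $\mathbb E\,g(u,z_i)=0$. Maximizing over $w$ in Eq. A.1 and taking expectations gives

$$\mathbb E\max_w\{A(w)+g(w,z_i)\}\le\mathbb E\max_w\{A(w)+2\varepsilon_i w^\top z_i\}.$$

Apply this for $i=1,\dots,v$ in turn, conditionally on all variables with index $j\neq i$, taking $A(w)=\sum_{j<i}2\varepsilon_jw^\top z_j+\sum_{j>i}g(w,z_j)$. We obtain

$$\mathbb E\max_w\sum_i g(w,z_i)\ \le\ 2\,\mathbb E\max_w\,w^\top\sum_i\varepsilon_iz_i\ =\ 2C\sum_{m=1}^M\mathbb E\Big(\sum_i\varepsilon_iz_{im}\Big)_+.$$

Each inner sum is symmetric with variance at most $v$, so its positive part has mean at most $\sqrt v/2$. ∎

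### A.2 Proof of Theorem 1

Let $G=\sum_mG_m$, so that $\mathbb E\,G(x_1)=O(M)$. Since $\delta_n\to0$, the event $e_n<\varrho$ has probability tending to one. On this event the mean value theorem gives

$$\|\hat P(x)-P^*(x)\|_1\le e_nG(x),\qquad\|\tilde P_i-P^*(x_i)\|_1\le e_nG(x_i).\tag{A.2}$$

By Markov's inequality, $n^{-1}\sum_iG(x_i)=O_p(M)$, and $G(x)=O_p(M)$ for a new instance $x$. Assumptions 1 and 3 therefore yield

$$C\|\hat P(x)-P^*(x)\|_1=O_p(\delta_n),\qquad d_n:=\frac Cv\sum_{i=1}^n\|\tilde P_i-P^*(x_i)\|_1=O_p(\delta_n).\tag{A.3}$$

Because $\phi$ is 1-Lipschitz, $|CV-CV^*|\le d_n$ on $\mathcal W$. Let $w^*$ minimize $R_\phi^*$, and put $T=R_\phi^*-CV^*$. From $CV(\hat w)\le CV(w^*)$ we get

$$0\le R_\phi^*(\hat w)-\xi_n\le\Big[\max_{\mathcal W}T-T(w^*)\Big]+2d_n.\tag{A.4}$$

Now condition on the labels. Then $T(w^*)$ has mean zero. Consider all sets of $v$ disjoint positive–negative pairs. Every pair belongs to equally many such sets, so $CV^*$ is the average, over these sets, of the mean loss within a set. Within one set, the differences $P^*(x_i)-P^*(x_j)$ are i.i.d. in $[-1,1]^M$, and Lemma 1 applies with $L=R_\phi^*$. The maximum of an average is at most the average of the maxima, so $\max_{\mathcal W}T$ has conditional mean at most $CM/\sqrt v$.

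Thus the bracket in Eq. A.4 is nonnegative and has conditional mean at most $CM/\sqrt v$. By Markov's inequality and Assumption 3, it is $O_p(CM/\sqrt n)$, and hence $O_p(\delta_n)$. Together with Eq. A.3, this proves the theorem. ∎

### A.3 Proof of Theorem 2

Since $\xi_n^*\le1$, Assumption 9 gives $\delta_n\to0$. Theorem 1 then gives $R_\phi^*(\hat w)-\xi_n=o_p(1)$, and Assumption 8 gives $R^*(\hat w)/\xi_n^*\xrightarrow{p}1$. It remains to show that

$$\sup_{\mathcal W}|R-R^*|=o(\xi_n^*),\tag{A.5}$$

for then $R(\hat w)/\xi_n^*\xrightarrow{p}1$ and $\inf_{\mathcal W}R/\xi_n^*\to1$.

The two risks agree at the origin and are invariant under positive scaling, so it suffices to consider $w\in\mathcal S$. The labels $y$ and $y'$ differ with probability $2p(1-p)$, so

$$2p(1-p)\{R(w)-R^*(w)\}=\Pr\{a(w)+\Delta(w)<0\}-\Pr\{a(w)<0\}=\mathbb E\,H(w).$$

If $\Delta(w)=0$, then $H(w)=0$. Otherwise $|H(w)|$ is the conditional probability that $a(w)$ lies in an interval of length $|\Delta(w)|$. Assumption 7(i), Eq. A.3 and Assumption 9 give

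$$\sup_{\mathcal S}|H|\le B\sup_{\mathcal S}|\Delta|=O_p(\delta_n)=o_p(\xi_n^*).$$

By the uniform integrability in Assumption 7(ii), $\mathbb E\sup_{\mathcal S}|H|=o(\xi_n^*)$. This proves Eq. A.5. ∎

The proof of the main theorem is complete. It does not depend on the remaining two subsections.

### A.4 Proof of Corollary 1

Since $\xi_n\le\phi(0)$, Assumption 4 gives $\delta_n\to0$, and Theorem 1 gives $R_\phi^*(\hat w)=\xi_n(1+o_p(1))$. Also,

$$\mathbb E\,[G(x^+)+G(x^-)]\le\frac{\mathbb E\,G(x_1)}{\min(p,1-p)}=O(M).$$

Hence Eq. A.2 gives $V_n=O_p(\delta_n)=o_p(\xi_n)$, and Assumption 5 gives $\mathbb EV_n=o(\xi_n)$. It follows that

$$R_\phi(\hat w)\le R_\phi^*(\hat w)+\mathbb EV_n=\xi_n(1+o_p(1)).$$

For a matching lower bound, use Assumption 4 to choose constants $b_n$ with $\sqrt{M/n}=o(b_n)$ and $CMb_n=o(\xi_n)$. Eventually $b_n<\varrho$. The event $e_n\le b_n$ is independent of $(x^+,x^-)$ and has probability tending to one. Since $\phi\ge0$, Eq. A.2 gives, uniformly in $w$,

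$$R_\phi(w)\ge\Pr(e_n\le b_n)\,\big\{R_\phi^*(w)-Cb_n\,\mathbb E[G(x^+)+G(x^-)]\big\}\ge(1-o(1))\,\xi_n.$$

Combining the two bounds proves the corollary. ∎

### A.5 The Normalization in Assumption 7

We show that Theorem 2 fails if Assumption 7(ii) is normalized by $\xi_n$, even when Assumptions 4–6 also hold.

Let $y$ be a fair bit, $U$ uniform on $(0,1)$ and $\sigma$ a fair sign, all independent. Put $x=(y+U,\sigma)$. With $h=n^{-1/8}$, define $s=U+(1-h)y$, which is a function of $x$. Take $C=1$, $M=K=2$, and

$$P_1=\frac{s+2}6,\qquad P_2(\theta)=\frac{s+2+\theta\sigma}6,\qquad|\theta|\le2,\quad\theta^*=0.$$

Each fit returns $\theta=2$ if its first training observation has $U\le h$, and $\theta=0$ otherwise. Write $z=(s^+-s^-)/6$. Then $z\in[-h/6,1/3]$ and $\mathbb Ez=(1-h)/6$. For large $n$ the hypotheses are checked as follows.

- **Assumptions 1–3.** All three fits return zero with probability at least $1-3h$, the gradients are bounded, and $p=1/2$.
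- **Assumptions 4–6, and 7(ii) normalized by $\xi_n$.** The losses are uniformly bounded and Lipschitz in $w$, and $\xi_n\ge\phi(2/3)$.
- **Assumption 7(i).** Given $y\ne y'$, the variable $a(w)=(w_1+w_2)z$ is independent of $\Delta(w)$. Its density is at most $6$ for $w\in\mathcal S$.
- **Assumption 9.** We have $R^*(w)=h^2/2$ for every $w\ne0$, so $\xi_n^*=n^{-1/4}/2$.
- **Assumption 8, first part.** This is trivial for $w\ne0$. At the origin it follows from $\phi(t)\le\ln2-t/2+t^2/8$, which gives $\ln2-\xi_n\ge(1-h)/6-1/18\ge1/16$ for $h\le1/4$.
- **Assumption 8, second part.** On $[0,2]$, the derivative of $\tau\mapsto\mathbb E\,\phi(\tau z)$ is at most $h/6-\mathbb Ez/3$, which tends to $-1/18$. The same bound holds with sample averages in place of expectations. So, with probability tending to one, $\hat w=w^*=(1,1)$ and the excess surrogate risk is zero.

However, $R(1,0)=h^2/2$, whereas $R(1,1)\ge h/4$. Indeed, the weight $(1,1)$ misranks the test pair whenever $\hat\theta=2$, $\sigma^+=-1$ and $\sigma^-=1$. With probability tending to one, the ratio in Theorem 2 is therefore at least $1/(2h)$, which diverges.

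The same construction shows that the hypotheses of Section 4 can be satisfied. Fix $h=1/10$, and estimate $\theta$ by the mean of the training signs. Assumptions 1–3 are immediate, and Assumption 7(i) and the first part of Assumption 8 hold as above. The remaining conditions hold because $\xi_n$ and $\xi_n^*$ are now positive constants.
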